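# DIMENSION-FREE LAST-ITERATE RATES FOR SCALE-INVARIANT LEARNING IN SMOOTH, GRADIENT-DOMINATED QUASICONCAVE–QUASICONVEX GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimax theorem holds for continuous quasiconcave–quasiconvex payoffs on compact convex sets, but the usual analyses of last-iterate convergence do not cover these games. We give deterministic uncoupled dynamics, in which each player observes its own gradient and the common payoff, whose duality gap tends to zero in every such game that is smooth and has no spurious stationary points. Suppose in addition that the gap is at most $\kappa$ times its linearization, as in von Neumann's ratio games. Let $L$ bound the gradient and its Lipschitz constant on strategy sets of unit diameter. Then the profile played at round $t$, exploratory rounds included, has gap $O(\kappa^{3/2}Lt^{-1/22})$ when $L$ is known. A parameter-free, scale-invariant version attains $O(\kappa^{3/2}Lt^{-1/68})$. The hidden constants are absolute, so neither the dimension nor a Hoffman constant enters. The key observation is that, along a regularization path, the nonconvexity is confined to two scalars: the distances of the players from their anchors. We also show that no algorithm converges in the last iterate on all smooth quasiconcave–quasiconvex games if spurious stationary points are allowed. Finally, for known $L$, we extend the positive result to bounded noise, with a slower almost-sure rate.

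## 1 INTRODUCTION

A learning rule converges in the *last iterate* if the strategies that are actually played approach equilibrium. This is more demanding than computing an equilibrium. A solver may test bad strategies and report a good one at the end, whereas a learner is judged at every round. It is also desirable that the rule be *scale-invariant*, so that its behavior does not depend on the unit of payoff.

Anonymous (2027) obtain both properties in matrix games by rescaling the regret vector radially. They suggest that controlling magnitudes may be a general way to reconcile the two. Their analysis has two limitations. It uses bilinearity to obtain a decreasing potential. Also, when both players are active, its constants depend on the Hoffman constant of the game and on the size of the first nonzero regret.

The natural domain of zero-sum theory is much larger than matrix games. Sion (1958) showed that a saddle point exists for continuous payoffs that are quasiconcave for the maximizer and quasiconvex for the minimizer. This class is closed under every continuous increasing change of the payoff scale. It contains von Neumann's ratio games, which can violate even the Minty condition behind the standard potential arguments (Daskalakis et al., 2020). We therefore ask:

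> *Can uncoupled, scale-invariant players converge in the last iterate in the games of Sion's theorem, at a rate that depends on neither the dimension nor a Hoffman constant?*

For smooth payoffs, the answer depends on how well stationarity controls the gap. Our algorithm, *Radial Path Following*, confines each player to a ball around an anchor. Extragradient steps handle the motion inside the balls. A walk on a planar grid, driven by the observed payoffs, chooses the two radii. Our contributions for smooth quasiconcave–quasiconvex games are as follows.

1. **Last-iterate convergence.** The gap tends to zero whenever every stationary point is an equilibrium. This covers all smooth pseudoconcave–pseudoconvex games.
2. **A uniform rate.** Under gradient dominance with constant $\kappa$, and with $L$ known, the gap at every round $t$ is $O(\kappa^{3/2}Lt^{-1/22})$.
3. **Scale invariance.** A version without parameters retains item 1 and has gap $O(\kappa^{3/2}Lt^{-1/68})$ under gradient dominance. It has no game-dependent burn-in time.
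4. **Impossibility.** Without the assumption on stationary points, every algorithm fails on some infinitely differentiable game on a square.
5. **Noisy feedback.** With known $L$, bounded unbiased noise and a commonly observed noisy payoff, item 1 holds almost surely. Under gradient dominance the rate is almost surely $\widetilde O(t^{-1/34})$.

The exponents are not optimized and the absolute constants are large. The algorithm is not a regret-matching rule, and we claim no adversarial regret bound for it.

## 2 RELATED WORKS

**Scale-invariant learning.** Zhang et al. (2026) introduce IREG-PRM$^+$ and prove average-iterate and best-iterate rates. Li & Huang (2026) prove that its last iterate converges in matrix games, with a conditional local linear rate. Anonymous (2027) give a game-dependent stretched-exponential rate for a radial variant. These analyses rest on bilinearity or a weighted Minty condition.

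**Last-iterate convergence beyond concavity.** Smooth monotone games admit the uniform rate $O(1/t)$ (Cai & Zheng, 2023), which we do not improve. Last-iterate rates are also known under negative comonotonicity (Gorbunov et al., 2023) and a two-sided Polyak–Łojasiewicz condition (Yang et al., 2020). The weak Minty condition gives best-iterate rates (Diakonikolas et al., 2021). Under a one-sided Kurdyka–Łojasiewicz condition, Zheng et al. (2023) obtain best-iterate rates, and convergence of the sequence for semi-algebraic problems with exponent at most $1/2$.

Under gradient dominance, Daskalakis et al. (2020) bound the average suboptimality of the slower player in a two-timescale method. Last-iterate results for Markov games, such as Cai et al. (2023), use the matrix game at each state. Zhang et al. (2023) extend Sion's theorem to geodesic spaces, but their algorithm assumes geodesic convexity and concavity. For general smooth payoffs, even finding a stationary point takes exponentially many queries (Bernasconi et al., 2026). We know of no earlier dimension-free last-iterate rate for the class of gradient-dominated quasiconcave–quasiconvex games.

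**Techniques.** Regularizing toward an anchor that is periodically moved is standard in monotone games (Pérolat et al., 2021; Abe et al., 2024). We use ball constraints because adding a quadratic can destroy quasiconcavity. The inner iteration is due to Korpelevich (1976). The walk is the path-following proof of Sperner's lemma (Cohen, 1967), as used in simplicial fixed-point methods (Scarf, 1967; Eaves, 1972). Lemma B.1 quantifies the classical fact that a quasiconcave function is concave to second order along its level sets (Arrow & Enthoven, 1961). What is new is that a planar walk suffices in every dimension, and that it stays nearly stationary throughout.

## 3 PRELIMINARY

All norms are Euclidean, $\Pi_K$ is the projection onto $K$, and $C$ denotes absolute constants.

**Sion games.** Let $Z_x,Z_y$ be nonempty compact convex subsets of Euclidean spaces, rescaled to have diameter at most $1$. Let $Z=Z_x\times Z_y$ and write $z=(z_x,z_y)=(x,y)$. The utilities are $U_x=f$ and $U_y=-f$, and $u=(u_x,u_y)=(\nabla_xf,-\nabla_yf)$. For $L>0$, we call $f$ an *$L$-smooth Sion game* if each $U_i$ is quasiconcave in $z_i$ and

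$$\|u(z)\|\le L,\qquad \|u(z)-u(z')\|\le L\|z-z'\|\qquad(z,z'\in Z).$$

By Sion's theorem, $f$ has a saddle point on every product of nonempty compact convex subsets of $Z_x$ and $Z_y$. Define

$$\mathrm{Gap}(z)=\max_{x'}f(x',y)-\min_{y'}f(x,y'),\qquad g_i(z)=\max_{p\in Z_i}\langle u_i(z),p-z_i\rangle,$$

and let $\mathrm{Reg}=g_x+g_y$ be the linearized gap. In a matrix game, $\mathrm{Reg}=\mathrm{Gap}$. A profile is *stationary* if $\mathrm{Reg}(z)=0$, and a stationary profile is *spurious* if $\mathrm{Gap}(z)>0$. Set

$$\omega(\varepsilon)=\max\{\mathrm{Gap}(z):\mathrm{Reg}(z)\le\varepsilon\}.$$

By compactness, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$ exactly when there is no spurious stationary point. The game is *$\kappa$-gradient dominated*, for $\kappa\ge1$, if $\mathrm{Gap}\le\kappa\,\mathrm{Reg}$ on $Z$.

**Examples.** Pseudoconcave functions are quasiconcave, and their stationary points are maximizers (Mangasarian, 1965). Smooth pseudoconcave–pseudoconvex games are therefore Sion games without spurious stationary points.

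A ratio game has $f(x,y)=x^\top Ay/x^\top By$ on simplices, where $B$ has positive entries. Its upper and lower level sets in each variable are convex, and

$$f(x',y)-f(x,y)=\frac{x^\top By}{x'^\top By}\,\langle\nabla_xf(x,y),x'-x\rangle .$$

The same identity holds in $y$, so one may take $\kappa=\max B_{jk}/\min B_{jk}$. Similarly, if $F$ is smooth and concave–convex and $\phi$ is smooth with $\phi'>0$, then $\phi\circ F$ is a Sion game with $\kappa=\max\phi'/\min\phi'$.

**Feedback.** At round $t$ the players choose $z^t\in Z$. Player $i$ observes $u_i(z^t)$ and the payoff $f(z^t)$. It knows neither the opponent's strategy nor the opponent's strategy set. Every observation costs a round.

**Gains.** Let $\pi_i(z)=\Pi_{Z_i}(z_i+u_i(z))$. The *gain* of player $i$ is

$$G_i(z)=U_i(\pi_i(z),z_{-i})-U_i(z).$$

A gain is a difference of two payoffs, so both players can observe it.

**The grid of radii.** Fix an anchor $a\in Z$ and an accuracy $\mu\in(0,1]$, and put

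$$\delta=\frac{\mu^2}{2000},\qquad h=\Big\lceil\frac{64}{\mu\delta^2}\Big\rceil^{-1},\qquad J=\Big\lceil\frac{32}{\mu}\Big\rceil. \tag{1}$$

For $r=(r_x,r_y)\ge0$, let $Z(r)=\{z\in Z:\|z_i-a_i\|\le r_i\text{ for both }i\}$.

Cut each cell of the grid $\{-h,0,h,\dots,1\}^2$ along its diagonal of slope $-1$. Delete the corner $(-h,-h)$ and its triangle. A vertex with $r_i=-h$ is *virtual* and carries the label $i\in\{x,y\}$. All other vertices are *real* and are initially unlabeled. A *door* is an edge whose endpoints are labeled $x$ and $y$.

**Algorithm 1** Radial Path Following (one epoch)

**Require:** anchor $a$, accuracy $\mu$, scale $S>0$. Below, $u$, $\pi_i$ and $G_i$ refer to $f/S$.

1. Start at the door joining $(-h,0)$ and $(0,-h)$.
2. Cross the current door into the next triangle, and let $r$ be its third vertex. If there is no such triangle, return $a$.
3. If $r$ is real:
   - (a) Let $z$ be the profile stored at a real endpoint of the door, preferring label $x$. If neither endpoint is real, let $z=a$.
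   - (b) Repeat $J$ times: play $z$; set $w\leftarrow\Pi_{Z(r)}(z+\frac12u(z))$; play $w$; set $z\leftarrow\Pi_{Z(r)}(z+\frac12u(w))$.
   - (c) Store $z$ at $r$. Play $z$, $(\pi_x(z),y)$ and $(x,\pi_y(z))$ to measure both gains.
   - (d) If $r$ is unlabeled and both gains are at most $2\mu^2$, return $z$. Otherwise, if $r$ is unlabeled, label it by the player with the larger gain, with ties going to $x$.
4. Replace by $r$ the endpoint of the door that has the same label as $r$. Go to Step 2.

The algorithm is uncoupled. The projections act on each player separately, each player stores only its own strategies, and the labels depend only on payoffs. For player $i$, the projection of a vector $v$ equals $\Pi_{Z_i}(a_i+\lambda(v-a_i))$ for some $\lambda\in[0,1]$. Each update is thus an ordinary projected step with a radial rescaling about the anchor.

**Lemma 3.1.** *Whatever the feedback, Algorithm 1 returns within $C\mu^{-11}$ rounds.*

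*Proof.* Labels never change. A triangle has at most two doors, a door borders at most two triangles, and the first door lies on the boundary. Hence the walk never revisits a triangle. There are $O(h^{-2})=O(\mu^{-10})$ triangles, and each costs at most $2J+3$ rounds. □

## 4 UNIFORM LAST-ITERATE CONVERGENCE

Suppose first that $L$ is known. Starting from any anchor, the players run Algorithm 1 in epochs $k=1,2,\dots$, with $S=L$ and $\mu=2^{-k}$. The output of each epoch is the next anchor.

**Theorem 4.1** (Last-iterate rate with known $L$)**.** *There is an absolute constant $C$ such that, in every $L$-smooth Sion game and at every round $t\ge1$,*

$$\mathrm{Gap}(z^t)\le\omega\Big(32\sqrt{L\,\omega(\varepsilon_t)}+\varepsilon_t\Big), \tag{2}$$

*where $\varepsilon_t=CLt^{-1/11}$. In particular, $\mathrm{Gap}(z^t)\to0$ if there is no spurious stationary point. If the game is $\kappa$-gradient dominated, then $\mathrm{Gap}(z^t)=O(\kappa^{3/2}Lt^{-1/22})$, with an absolute constant.*

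The theorem follows from a guarantee for a single epoch. We allow observation errors here for use in Section 7.

**Proposition 4.2** (One epoch)**.** *Let $f$ be an $L$-smooth Sion game and let $S\ge L$. Suppose that each observation of $u$ or $f$ has error at most $S\mu^3/64000$, and that both players see the same payoff. Then:*

1. *Algorithm 1 returns a profile $a'$ with $\mathrm{Reg}(a')\le5S\mu$.*
2. *The profiles played in any one execution of Step 3 lie in a convex subset of $Z$ on which $\mathrm{Reg}\le32\max\{\sqrt{L\,\mathrm{Gap}(a)},S\mu\}$.*

In the next three lemmas, $f$ is an $L$-smooth Sion game that has been divided by $S\ge L$. For each real vertex $r$, fix a saddle point $z(r)$ of the game on $Z(r)$. Call $r$ *regular* if $G_i(z(r))\ge\frac32\mu^2$ for each $i$ with $r_i>0$.

The first lemma is the main structural fact. Near a regular saddle point, the restricted game behaves like a strongly concave–convex game.

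**Lemma 4.3** (Local restoring force)**.** *Let $r$ be regular and $z^\circ=z(r)$. If $z\in Z(r)$ and $\rho=\|z-z^\circ\|\le\mu^2/480$, then*

$$\langle u(z),z^\circ-z\rangle\ge\tfrac{\mu}{4}\rho^2,\qquad f(x^\circ,y)-f(x,y^\circ)\ge\tfrac{\mu}{4}\rho^2 .$$

Consequently, the two radii determine the saddle point stably, and extragradient can track it.

**Lemma 4.4** (Stability)**.** *If $r$ is regular and $r'$ is a real vertex with $\|r'-r\|_\infty\le h$, then $\|z(r')-z(r)\|\le\delta$.*

**Lemma 4.5** (Tracking)**.** *Let $r$ be regular. Suppose that Step 3(b) starts within $2\delta$ of $z(r)$ and has gradient errors at most $\nu=\mu\delta/32$. Then it plays only within $4\delta$ of $z(r)$, and it ends within $\delta$ of $z(r)$.*

*Proof Sketch of Proposition 4.2.* Away from the axes, the walk follows the curve on which the two gains are equal. Both gains are large until it stops, so every vertex it meets is regular and the lemmas apply. The gains also cannot be too large. A player loses at most $\mathrm{Gap}(a)$ by retreating to its anchor, and quasiconcavity turns this into a bound on its radial slope. Appendices A–C give the full proofs. □

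*Proof of Theorem 4.1.* Let round $t$ lie in epoch $k$. Lemma 3.1 gives $2^{-k}\le Ct^{-1/11}$. If $k\ge2$, part 1 of Proposition 4.2 shows that the anchor has $\mathrm{Reg}\le10L2^{-k}$. Part 2 then gives

$$\mathrm{Reg}(z^t)\le32\sqrt{L\,\omega(10L2^{-k})}+32L2^{-k},$$

which implies Eq. 2. The first epoch has bounded length and $\mathrm{Reg}\le2L$ everywhere, so enlarging $C$ covers it. The last claim follows from $\omega(\varepsilon)\le\kappa\varepsilon$. □

## 5 LAST-ITERATE CONVERGENCE WITH SCALE INVARIANCE

The players cannot verify an upper bound on $L$. However, if their estimate is too small, then all slopes seen so far are small compared with $L$. They can preserve this situation by moving slowly and stopping when it ends.

A *$\tau$-test* at $z$ takes three rounds. The players first play $z$. Then each player in turn moves a fraction $\tau$ of the way to the nearest maximizer of $\langle u_i(z),\cdot\rangle$ over $Z_i$, while the other stays at $z$. The *slope* $s$ of the test is the larger absolute payoff change, divided by $\tau$. Player $i$ gains at least $\tau g_i(z)-L\tau^2/2$, so

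$$s\le L,\qquad \mathrm{Reg}(z)\le2s+L\tau. \tag{3}$$

**Algorithm 2** Scale-Invariant Radial Path Following

**Require:** any initial anchor $a$. For $k=1,2,\dots$, put $\tau=2^{-k}$ and do the following.

1. Run a $\tau$-test at $a$. Let $\sigma_k$ be the largest slope of any test so far. If $\sigma_k=0$, end the epoch.
2. Run Algorithm 1 with $\mu=\tau^3$ and $S=\sigma_k/\tau^2$. Within each execution of its Step 3, move between consecutive profiles in $1/\tau$ equal steps, and run a $\tau$-test after each step.
3. If a slope exceeds $\sigma_k/\tau$, abort the epoch at once and keep $a$. Otherwise, replace $a$ by the output of Algorithm 1.

**Theorem 5.1** (Parameter-free rate)**.** *The trajectory of Algorithm 2 is unchanged when $f$ is replaced by $\lambda f+c$ with $\lambda>0$. In every $L$-smooth Sion game, it satisfies Eq. 2 for all $t\ge1$, with $\varepsilon_t=CLt^{-1/34}$. Hence $\mathrm{Gap}(z^t)\to0$ if there is no spurious stationary point. Under $\kappa$-gradient dominance, $\mathrm{Gap}(z^t)=O(\kappa^{3/2}Lt^{-1/68})$, with an absolute constant.*

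*Proof.* All slopes, and hence $S$, are multiplied by $\lambda$. Invariance follows by induction on the rounds. For the rate, we use that $\mathrm{Reg}$ is $3L$-Lipschitz (Lemma A.1) and distinguish two kinds of epoch.

**Case 1: $\sigma_k<L\tau^2$.** By Eq. 3, a profile that passes its test has $\mathrm{Reg}\le3L\tau$. The anchor passes, and each execution of Step 3 starts at a profile that has passed. Every played profile is therefore within $(\sqrt2+1)\tau$ of one that has passed, and has $\mathrm{Reg}\le11L\tau$. The next anchor has $\mathrm{Reg}\le3L\tau$.

**Case 2: $\sigma_k\ge L\tau^2$.** Now $S\ge L$ and $S\mu=\sigma_k\tau\le L\tau$, so Proposition 4.2 applies. The intermediate steps stay in the convex sets of that proposition, and a test moves by at most $\tau$. Every played profile thus has

$$\mathrm{Reg}\le32\sqrt{L\,\mathrm{Gap}(a)}+35L\tau. \tag{4}$$

If the epoch is completed, the next anchor has $\mathrm{Reg}\le5L\tau$.

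At most one epoch of the second kind is aborted. Indeed, such an abort records a slope above $L\tau$. All later thresholds then exceed $L$, and by Eq. 3 they are never crossed.

It follows that the anchor of every epoch $k\ge3$ has $\mathrm{Reg}\le20L2^{-k}$. Eq. 4 holds in both cases. Epoch $k$ lasts $O(\mu^{-11}/\tau)=O(2^{34k})$ rounds. We conclude as in Theorem 4.1, enlarging $C$ to cover the first two epochs. □

## 6 IMPOSSIBILITY WITH SPURIOUS STATIONARY POINTS

In a smooth Sion game on a square, grid search computes an $\varepsilon$-equilibrium from $O(\varepsilon^{-2})$ payoffs. Nevertheless, no algorithm can learn all of these games in the last iterate.

**Theorem 6.1.** *Consider any algorithm, possibly randomized and centralized, that observes the value and all derivatives of $f$ at each played profile. There is a $C^\infty$ quasiconcave–quasiconvex game on $[-1,1]^2$ in which, with positive probability, $\mathrm{Gap}(z^t)$ does not tend to zero.*

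*Proof.* **Step 1: The base game.** Let $\psi$ be smooth, odd and nondecreasing, with $\psi=0$ on $[0,\frac12]$ and $\psi=1$ on $[\frac34,1]$. The game $f_0(x,y)=\psi(x)\psi(y)$ is monotone in each variable, and its gap is $|\psi(x)|+|\psi(y)|$.

We may assume that the gap tends to zero almost surely on $f_0$. Then only finitely many rounds have $|y^t|\ge\frac34$. Take $M$ disjoint nondegenerate closed intervals in $(\frac34,1)$. By dominated convergence, the expected fraction of them that contain some $|y^t|$ tends to zero as $M\to\infty$. So some such interval $I$ is hit with probability at most $\frac14$.

**Step 2: A hidden deviation.** Let $b\ge0$ be a smooth unimodal bump supported in $I$, with maximum $\eta>0$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[-1,0]$ and $\chi=0$ on $[\frac12,1]$. Put

$$f_+(x,y)=f_0(x,y)-\chi(x)b(y),\qquad f_-(x,y)=f_+(-x,-y).$$

For every $y$, the function $f_+(\cdot,y)$ is monotone. For $x\ge\frac12$, the function $f_+(x,\cdot)$ is monotone. For $x<\frac12$, the function $f_0(x,\cdot)$ is nonincreasing and is constant on $[\frac34,1]$. Hence $f_+(x,\cdot)$ is nonincreasing up to the peak of $b$ and nondecreasing afterward. So $f_+$ and $f_-$ are quasiconcave–quasiconvex.

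We have $f_+(\frac12,y)=0$ for all $y$, and $\min_yf_+(x,y)\le-\eta$ for $x\le0$. Thus $f_+$ has gap at least $\eta$ whenever $x\le0$. Likewise, $f_-$ has gap at least $\eta$ whenever $x\ge0$.

**Step 3: Coupling.** On $f_0$, one of the events "$x^t\le0$ infinitely often" and "$x^t\ge0$ infinitely often" has probability at least $\frac12$. With the same random seed, the runs on the three games coincide unless $I$ is hit. The algorithm therefore fails on $f_+$ or on $f_-$ with probability at least $\frac14$. □

Scaling down $b$ keeps the $C^2$ norms of these games below a fixed constant, so knowing $L$ does not help.

## 7 LAST-ITERATE CONVERGENCE WITH NOISY FEEDBACK

Suppose that the pair $(u(z^t),f(z^t))$ is observed with additive noise of norm at most $B$ and conditional mean zero given the past. Both players see the same noisy payoff. They run the scheme of Section 4, but in epoch $k$ they repeat each round $M_k=k^22^{6k}$ times and average the observations.

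**Theorem 7.1.** *In every $L$-smooth Sion game with $L$ known, almost surely Eq. 2 holds for all sufficiently large $t$, with $\varepsilon_t=CL(t^{-1}\log^2t)^{1/17}$. Under $\kappa$-gradient dominance, almost surely $\mathrm{Gap}(z^t)=O\big(\kappa^{3/2}L(t^{-1}\log^2t)^{1/34}\big)$.*

*Proof.* An average of $M$ martingale differences of norm at most $B$ in a Hilbert space has norm above $s$ with probability at most $2\exp(-Ms^2/(2B^2))$ (Pinelis, 1994). An averaged observation in epoch $k$ therefore violates the tolerance of Proposition 4.2 with probability at most $2e^{-ck^2}$, where $c>0$ depends on $L/B$.

The epoch has $O(2^{11k})$ averaged observations. By the Borel–Cantelli lemma, the proposition almost surely applies in all but finitely many epochs. A round $t$ in epoch $k$ satisfies $2^{6(k-1)}\le t\le Ck^22^{17k}$. The proof of Theorem 4.1 now gives the claim. □

## 8 CONCLUSIONS

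Controlling two radii is enough for uncoupled, scale-invariant last-iterate convergence in smooth Sion games without spurious stationary points. The rate depends on the game only through $L$ and $\omega$, and it is polynomial under gradient dominance. The assumption on stationary points cannot simply be dropped.

Two questions remain. We do not know the optimal exponent under gradient dominance. We also do not know whether pseudoconcave–pseudoconvex games admit a dimension-free rate that is independent of $\omega$.

# A BASIC LEMMAS

Throughout the appendices, $f$ has been divided by $S\ge L$. It is then $\ell$-smooth with $\ell=L/S\le1$, and observation errors are at most $\nu=\mu\delta/32=\mu^3/64000$. Put

$$d_i(z)=\|\pi_i(z)-z_i\|,\qquad \Phi=\max\{\mathrm{Reg},\ \ell d_x,\ \ell d_y\}.$$

**Lemma A.1** (Gains and stationarity)**.** *Each $G_i$ is $4$-Lipschitz. Both $\mathrm{Reg}$ and $\Phi$ are $3\ell$-Lipschitz. Moreover,*

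$$\Phi\le2\sqrt{G_x+G_y},\qquad \Phi\le2\sqrt{\ell\,\mathrm{Gap}} .$$

*Proof.* The map $\pi_i$ is $2$-Lipschitz and $f$ is $1$-Lipschitz. Hence $G_i$ is $(\sqrt5+1)$-Lipschitz and $d_i$ is $3$-Lipschitz. For each $w\in Z$, the function $z\mapsto\langle u(z),w-z\rangle$ is $(\sqrt2+1)\ell$-Lipschitz. So is their maximum, which is $\mathrm{Reg}$.

The point $\pi_i(z)$ maximizes $\langle u_i(z),p-z_i\rangle-\frac12\|p-z_i\|^2$ over $p\in Z_i$. By smoothness, $G_i$ is at least this maximum. The projection inequality $\langle u_i,\pi_i-z_i\rangle\ge d_i^2$ then gives $G_i\ge d_i^2/2$. Moving a fraction $g_i\le1$ toward a maximizer in the definition of $g_i$ gives $G_i\ge g_i^2/2$. This proves the first bound.

Moving instead a fraction $g_i/\ell\le1$ raises $U_i$ by at least $g_i^2/(2\ell)$. Thus $g_x^2+g_y^2\le2\ell\,\mathrm{Gap}$. Together with $d_i^2\le2G_i\le2\,\mathrm{Gap}$, this proves the second bound. □

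**Lemma A.2** (Radial multiplier)**.** *Let $z=z(r)$ and $r_i>0$. There is $m_i\ge0$ such that:*

1. *$G_i(z)\le\frac32m_i^2$.*
2. *If $m_i>0$, then $\|z_i-a_i\|=r_i$ and $\langle u_i(z),z_i-a_i\rangle\ge m_ir_i$.*
3. *$\langle u_i(z),z_i-p\rangle\ge\frac{m_i}{2r_i}\|p-z_i\|^2$ for all $p\in Z_i$ with $\|p-a_i\|\le r_i$.*
4. *$m_i\le\mathrm{Gap}(a)/\beta+\ell\beta/2$ for all $\beta\in(0,r_i]$.*

*Proof.* The point $z_i$ maximizes $\langle u_i(z),\cdot\rangle$ over the restricted strategy set, and $a_i$ satisfies the ball constraint strictly. Lagrange duality gives $m_i\ge0$, equal to zero unless $\|z_i-a_i\|=r_i$, such that

$$\langle u_i(z),p-z_i\rangle\le\frac{m_i}{r_i}\langle z_i-a_i,p-z_i\rangle\qquad(p\in Z_i). \tag{5}$$

Taking $p=\pi_i(z)$ gives $d_i^2\le\langle u_i,\pi_i-z_i\rangle\le m_id_i$. Hence $G_i\le m_id_i+d_i^2/2\le\frac32m_i^2$. Taking $p=a_i$ gives part 2.

Part 3 is immediate from Eq. 5 if $m_i=0$. If $m_i>0$, expanding $\|p-a_i\|^2\le\|z_i-a_i\|^2$ gives $\langle z_i-a_i,p-z_i\rangle\le-\frac12\|p-z_i\|^2$, and part 3 follows.

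For part 4, assume $m_i>0$. The saddle property gives $f(a_x,y)\le f(z)\le f(x,a_y)$, and the outer terms differ by at most $\mathrm{Gap}(a)$. So player $i$ loses at most $\mathrm{Gap}(a)$ by switching to $a_i$. By quasiconcavity, the same holds at every point of the segment $[z_i,a_i]$. By part 2 and smoothness, moving a distance $\beta$ along this segment loses at least $m_i\beta-\ell\beta^2/2$. □

# B LOCAL STRUCTURE OF THE RESTRICTED GAMES

**Lemma B.1** (Concavity up to a cubic error)**.** *Let $\varphi$ be quasiconcave with $1$-Lipschitz gradient on a convex set containing $p$, $q$ and $o$. Let $\rho\le\mu/480$, $\|p-q\|\le\rho$ and $|\varphi(p)-\varphi(q)|\le3\rho^2$. Suppose that each $w\in\{p,q\}$ satisfies*

$$\|w-o\|\ge\mu/8,\qquad \langle\nabla\varphi(w),w-o\rangle\ge\tfrac{\mu}{2}\|w-o\| .$$

*Then $\varphi(q)-\varphi(p)\le\langle\nabla\varphi(p),q-p\rangle+30\rho^3/\mu$.*

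*Proof.* Moving $w$ a distance $s\le\mu/8$ toward $o$ lowers $\varphi$ by at least $\mu s/2-s^2/2\ge\mu s/4$. So the higher of the two points reaches the level of the other after moving a distance $s\le12\rho^2/\mu\le\rho$. Recall that, by quasiconcavity, $\varphi(w')\ge\varphi(w)$ implies $\langle\nabla\varphi(w),w'-w\rangle\ge0$.

If $q$ moves to $q'$, then $\langle\nabla\varphi(p),q'-p\rangle\ge0$. Therefore

$$\varphi(q)-\varphi(p)=\varphi(q)-\varphi(q')\le\langle\nabla\varphi(p),q-q'\rangle+(\rho+s)s\le\langle\nabla\varphi(p),q-p\rangle+(\rho+s)s .$$

If $p$ moves to $p'$, then $\langle\nabla\varphi(p'),q-p'\rangle\ge0$, so $\langle\nabla\varphi(p),q-p'\rangle\ge-(\rho+s)s$. Therefore

$$\varphi(q)-\varphi(p)=\varphi(p')-\varphi(p)\le\langle\nabla\varphi(p),p'-p\rangle+\tfrac{s^2}{2}\le\langle\nabla\varphi(p),q-p\rangle+(\rho+s)s+\tfrac{s^2}{2}.$$

In both cases the error is at most $\frac52\rho s\le30\rho^3/\mu$. □

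*Proof of Lemma 4.3.* Let $\xi_i=z_i-z_i^\circ$, and define

$$A_i=-\langle u_i(z^\circ),\xi_i\rangle,\qquad B_i=U_i(z^\circ)-U_i(z_i,z^\circ_{-i}),$$

$$D_i=-\langle u_i(z),\xi_i\rangle,\qquad E_i=U_i(z_i^\circ,z_{-i})-U_i(z).$$

Because the game is zero-sum,

$$B_x+B_y=E_x+E_y=f(x^\circ,y)-f(x,y^\circ). \tag{6}$$

We must bound $\sum_iD_i$ and $\sum_iB_i$ from below. If $r_i=0$, then $\xi_i$ and all four quantities vanish. If $r_i>0$, regularity and Lemma A.2 give $m_i\ge\mu$ and

$$A_i\ge\frac{\mu}{2r_i}\|\xi_i\|^2\ge\frac{\mu}{2}\|\xi_i\|^2 . \tag{7}$$

If $A_x+A_y\ge2\rho^2$, smoothness shows that both sums are at least $\rho^2$, and we are done. Otherwise $0\le A_i\le2\rho^2$, and smoothness gives $|B_i|,|E_i|\le3\rho^2$. We claim that

$$E_i\le D_i+e_i,\qquad B_i\ge A_i-e_i, \tag{8}$$

where $e_i=\frac12\|\xi_i\|^2$ if $r_i\le\mu/4$, and $e_i=30\rho^3/\mu$ otherwise.

For $r_i\le\mu/4$, Eq. 8 is just smoothness. For $r_i>\mu/4$, let $\varphi$ be $U_i(\cdot,z_{-i})$ or $U_i(\cdot,z^\circ_{-i})$, and let $w\in\{z_i,z_i^\circ\}$. By Lemma A.2,

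$$r_i\ge\|w-a_i\|\ge r_i-\rho\ge\mu/8,\qquad \langle\nabla\varphi(w),w-a_i\rangle\ge\mu r_i-2\rho\ge\mu r_i/2 .$$

So Lemma B.1 applies with $o=a_i$. The first function with $(p,q)=(z_i,z_i^\circ)$ gives the first inequality of Eq. 8. The second function with $(p,q)=(z_i^\circ,z_i)$ gives the second.

By Eqs. 6 and 8, both sums are at least $\sum_i(A_i-2e_i)$. If $r_i\le\mu/4$, then $A_i\ge2\|\xi_i\|^2$, so $A_i-2e_i\ge\|\xi_i\|^2$. Using Eq. 7 in the other case, we obtain

$$\sum_i(A_i-2e_i)\ge\frac{\mu}{2}\rho^2-\frac{120\rho^3}{\mu}\ge\frac{\mu}{4}\rho^2 .\qquad\square$$

*Proof of Lemma 4.4.* Write $z^\circ=z(r)$ and $z'=z(r')$. By moving each component toward its anchor by at most $h$, turn $z'$ into $w\in Z(r)$ and $z^\circ$ into $w'\in Z(r')$. The saddle property of $z'$ gives $f(w'_x,y')\le f(x',w'_y)$. Since $f$ is $1$-Lipschitz,

$$\sum_i\big[U_i(z^\circ)-U_i(w_i,z^\circ_{-i})\big]=f(x^\circ,w_y)-f(w_x,y^\circ)\le2\sqrt2\,h<\frac{\mu\delta^2}{16}. \tag{9}$$

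Both summands are nonnegative.

Suppose that $\|w_i-z_i^\circ\|\ge\delta/2$ for some $i$. Let $p\in[z_i^\circ,w_i]$ be at distance $\delta/2$ from $z_i^\circ$. Lemma 4.3, applied to $(p,z^\circ_{-i})$, shows that player $i$ loses at least $\mu\delta^2/16$ at $p$. By quasiconcavity it loses at least as much at $w_i$, contradicting Eq. 9. Hence $\|z'-z^\circ\|\le\sqrt2(\delta/2+h)\le\delta$. □

*Proof of Lemma 4.5.* Let $z^\circ=z(r)$, and let $z\in Z$ satisfy $R=\|z-z^\circ\|\le2\delta$. Let $w$ and $z^+$ be the results of one exact extragradient step from $z$. Since $z^\circ=\Pi_{Z(r)}(z^\circ+\frac12u(z^\circ))$, we have $\|w-z^\circ\|\le\frac32R\le3\delta\le\mu^2/480$.

The two projection inequalities, which do not require $z\in Z(r)$, give

$$\|z^+-z^\circ\|^2\le R^2-\|z-w\|^2-\|z^+-w\|^2+\langle u(w)-u(z),z^+-w\rangle+\langle u(w),w-z^\circ\rangle .$$

By Young's inequality and Lemma 4.3,

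$$\|z^+-z^\circ\|^2\le R^2-\tfrac34\|z-w\|^2-\tfrac{\mu}{4}\|w-z^\circ\|^2\le(1-\tfrac{\mu}{8})R^2 .$$

Gradient errors displace each of $w$ and $z^+$ by at most $\nu$. So the played midpoint is within $4\delta$ of $z^\circ$, and the new distance $R'$ satisfies $R'\le(1-\mu/16)R+\nu$. Equivalently,

$$R'-\tfrac{\delta}{2}\le(1-\tfrac{\mu}{16})(R-\tfrac{\delta}{2}).$$

The distance therefore stays at most $2\delta$. After $J$ steps it is at most $\frac{\delta}{2}+\frac32\delta e^{-2}\le\delta$. □

# C PROOF OF PROPOSITION 4.2

**Step 1: The walk tracks the restricted saddle points.** We show by induction that every real vertex $r$ met by the walk is regular, and that Step 3(b) starts within $2\delta$ of $z(r)$.

Whenever this holds, Lemma 4.5 places the stored profile $\hat z$ within $\delta$ of $z(r)$. A measured gain $\widehat G_i$ involves one gradient error and two payoff errors. With Lemma A.1, this gives

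$$|\widehat G_i-G_i(\hat z)|\le3\nu\le\delta,\qquad |\widehat G_i-G_i(z(r))|\le5\delta. \tag{10}$$

A real vertex $v$ that received label $i$ therefore satisfies

$$G_i(z(v))>2\mu^2-5\delta,\qquad G_{-i}(z(v))\le G_i(z(v))+10\delta. \tag{11}$$

The first vertex is $(0,0)$. It is regular, and $z(0,0)=a$.

Now let $r$ be a later real vertex, reached through a door whose endpoints $v^x,v^y$ are labeled $x,y$. Only the first door has two virtual endpoints. By induction and Lemma 4.4, every real endpoint $v$ has $\|z(r)-z(v)\|\le\delta$. So the starting profile is within $2\delta$ of $z(r)$.

It remains to check regularity. If $v^i$ is virtual, then its $i$-th radius is $-h$, which forces $r_i=0$. If $v^i$ is real, Eq. 11 gives $G_i(z(r))\ge2\mu^2-9\delta\ge\frac32\mu^2$. This completes the induction.

**Step 2: The output is nearly stationary.** If a real vertex $v$ has $v_i=1$, then player $i$ is unrestricted, so $G_i(z(v))=0$. By Eq. 11, no vertex on the side $r_i=1$ has label $i$. Every vertex on the side $r_i=-h$ has label $i$. Hence the first door is the only door on the boundary, and the walk cannot leave the grid.

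By Lemma 3.1, the algorithm must therefore return some $\hat z$ in Step 3(d). Eq. 10 and Lemma A.1 give

$$\mathrm{Reg}(\hat z)\le2\sqrt{4\mu^2+2\delta}\le5\mu .$$

**Step 3: Every saddle point on the walk is nearly stationary.** Put $\theta=\max\{\sqrt{\ell\,\mathrm{Gap}(a)},\mu\}$ and $\beta=\theta/\ell$. Let $r$ be a real vertex reached through the door $\{v^x,v^y\}$. We claim that $\Phi(z(r))\le7\theta$.

Suppose first that, for some $i$, the $i$-th radius of $v^i$ is at least $\beta$. Then $v^i$ is real. At $z(v^i)$, Lemma A.2 gives $m_i\le\frac32\theta$ and $G_i\le\frac{27}{8}\theta^2$. By Eq. 11, both gains there are at most $4\theta^2$. Lemma A.1 gives $\Phi(z(v^i))\le6\theta$, and so $\Phi(z(r))\le6\theta+3\delta\le7\theta$.

Otherwise, both radii of $r$ are less than $\beta+h$. Since $\Phi(a)\le2\theta$ by Lemma A.1,

$$\Phi(z(r))\le2\theta+3\ell\sqrt2\,(\beta+h)\le7\theta .$$

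**Step 4: Every played profile is nearly stationary.** The extragradient rounds at $r$ lie within $4\delta$ of $z(r)$. The stored profile satisfies $\ell d_i(\hat z)\le\Phi(\hat z)\le8\theta$. So the rounds that measure the gains lie within $\delta+\nu+8\theta/\ell$ of $z(r)$.

All these profiles belong to the intersection of $Z$ with the ball of radius $4\delta+8\theta/\ell$ about $z(r)$. This set is convex, and on it

$$\mathrm{Reg}\le7\theta+3\ell\,(4\delta+8\theta/\ell)\le32\theta .$$

Multiplying this bound and the bound of Step 2 by $S$ restores the original units and proves the proposition. □
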